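# The One-Step Optimal Estimator for Interconnected Systems Need Not Have a Critical Delay Probability: A Classification of Its Stability Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers interconnected linear systems whose subsystems exchange measurements over links with independent Bernoulli delays. Late measurements are discarded, and each step uses the sparse gain that minimizes the trace of the error covariance. We determine all sets of delay probabilities on which the expected error covariance (EEC) of this estimator can be bounded. For $N\ge2$ subsystems, with one link per ordered pair, a nonempty set occurs if and only if it is a countable union of closed sets and contains a neighborhood of the origin. Each such set is attained by a specially constructed stable plant with identity noise and initial covariances, whose dimension depends only on $N$. Boundedness is undecidable at every fixed vector of delay probabilities that is not a vertex of the unit cube. Moreover, every nonnegative continuous function that is smallest at the origin is approximated by the rescaled long-run trace of the EEC, on an open set of plants and for every initial covariance. Finally, a six-state example is given whose EEC is unbounded exactly when the delay probability lies in $[1/5,4/5]$.

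**Index Terms.** Interconnected systems, asymmetric information, random delay, expected error covariance, critical probability, undecidability.

## I. Introduction

Networked estimators often work with incomplete data, and a designer needs to know how reliable the links must be. For a single Kalman filter the answer is a threshold. Sinopoli et al. [2] showed that the EEC is bounded below a critical loss probability and unbounded above it. The analysis was extended to partial losses in [3], and exact conditions were obtained in [4]–[6].

In an interconnected system (IS), different subsystems receive different measurements, so the estimator gain must be sparse. A natural design chooses at each step the sparse gain with the smallest error trace. Estimators of this kind were developed in [7]–[9]. Boundedness conditions for these and related estimators are given in [9]–[11].

The closest work is that of Wang, Xiong, Yang and Su [1]. They derived the one-step optimal gain for two subsystems with random delays and sought an easily checked boundedness condition. They stated that a critical delay probability exists [1, Lemma 3], and suggested that a critical plane should exist for larger networks [1, Remark 3]. Their argument treats the sparse gain as a minimizer in the positive semidefinite order, although it only minimizes the trace. The shape of the stability region therefore remained undetermined.

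In this paper, the possible shapes are classified for every number of subsystems.

1. The nonempty stability regions are exactly the $F_\sigma$ sets that contain a neighborhood of the origin (Theorem 1). Thus the only general guarantee is that sufficiently small delay probabilities are safe for a detectable plant.
2. No algorithm decides boundedness at a fixed non-vertex vector of delay probabilities, even for stable rational plants (Theorem 2).
3. The long-run error curves that can be approximated, up to scale, on open sets of plants are exactly the nonnegative continuous functions that are smallest at the origin (Theorem 3).

A small example refutes [1, Lemma 3] under the assumptions of that paper. All results concern the one-step optimal gain, not the best gain sequence over a long horizon.

The main tool is a plant whose covariance recursion runs a prescribed automaton on the link outcomes. The other ingredients adapt classical ideas. We use Liouville's construction of well-approximable numbers, and Paterson's matrix encoding [12] of the Post correspondence problem; see [13] for undecidability of boundedness in switched systems. The role of $F_\sigma$ sets has precedents in power series [14] and hypothesis testing [15], [16].

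***Notations:*** The norms $|\cdot|$ and $\|\cdot\|$ are the Euclidean and spectral norms. A matrix is Schur if its spectral radius is below one. An $F_\sigma$ set is a countable union of closed sets. For a binary word $w$, $\mathbf e_w$ is the unit vector indexed by $w$, so that $\mathbf e_w\otimes\mathbf e_\delta=\mathbf e_{w\delta}$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

## II. Problem Statement

Consider $N\ge2$ subsystems with joint state $x_t=(x_t^1,\dots,x_t^N)$ and

$$x_{t+1}=Ax_t+\omega_t,\qquad y_t^i=C^ix_t^i+\upsilon_t^i .$$

Let $C=\operatorname{diag}\{C^1,\dots,C^N\}$. The initial state and the noise samples are independent and have zero mean. Their covariances are $\Sigma_0\succ0$, $W\succ0$ and $V\succ0$.

There is one link for each ordered pair of subsystems, so there are $d=N(N-1)$ links. Let $\delta_{t,l}=1$ if link $l$ is delayed at time $t$, and $\delta_{t,l}=0$ otherwise. These variables are independent of each other, of the noises and of $x_0$, with $\Pr(\delta_{t,l}=1)=\lambda_l$. For $N=2$, link $i$ is the link into subsystem $i$, and $\delta_{t,i}=1-\gamma_{t,i}$ in the notation of [1].

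The estimator starts from $\hat x_{0|0}=0$ and is given by

$$\hat x_{t|t-1}=A\hat x_{t-1|t-1},\qquad \hat x_{t|t}=\hat x_{t|t-1}+L_t\phi_t,\qquad \phi_t=y_t-C\hat x_{t|t-1}.$$

Block $(i,j)$ of $L_t$ must vanish when the link from $j$ to $i$ is delayed. Subject to this constraint, $L_t$ minimizes $\operatorname{tr}P_{t|t}$. Here $P_{t|t}$ and $P_t=P_{t|t-1}$ are the covariances of the corrected and predicted errors, given the link outcomes. For $N=2$ this is the estimator of [1].

The symbols $\langle\cdot,\cdot\rangle$ and $\operatorname{Var}$ denote covariance and variance given the link outcomes. The symbol $\mathbb E$ denotes expectation over those outcomes.

**Definition 1.** The *stability region* is
$$\mathcal S=\{\lambda\in[0,1]^d:\ \sup_t\mathbb E\operatorname{tr}P_t<\infty\}.$$
A system is *normalized* if $A$ is Schur, $W$, $V$ and $\Sigma_0$ are identity matrices, and each subsystem has $N-1$ scalar outputs.

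## III. Recursions Realized by the Optimal Estimator

This section shows that the estimator can be made to run a flexible nonlinear recursion.

**Lemma 1.** Each entry of the corrected error of subsystem $i$ is the residual of the linear regression of its predicted error on the innovations available to subsystem $i$. Consequently:

(i) Correction does not increase the variance of any entry, and $\operatorname{tr}P_{t+1}\le\|A\|^2\operatorname{tr}P_t+\operatorname{tr}W$.

(ii) $P_t$ dominates the centralized Kalman prediction covariance, with equality when no link is ever delayed.

(iii) If the errors and innovations split into mutually uncorrelated groups, each group is corrected by its own innovations only.

(iv) For fixed link outcomes, $P_t$ is continuous in $(A,C,W,V,\Sigma_0)$ on the set where $V\succ0$, $W\succeq0$ and $\Sigma_0\succeq0$.

*Proof.* The trace is a sum of variances, and each row of $L_t$ affects one of them. This gives the first assertion, (i) and (iii). The estimate is linear in the measurements, which gives (ii). The matrices inverted in the regressions dominate principal submatrices of $V$, which gives (iv). ∎

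The next identity describes one step of all our general constructions.

**Lemma 2.** Let $\phi$ and $f$ be random scalars and $h$ a random vector, with
$$\operatorname{Var}\phi=s,\quad \langle h,\phi\rangle=z,\quad \langle f,\phi\rangle=1,\quad \langle h,f\rangle=0 .$$
For $\delta\in\{0,1\}$, a scalar $\kappa$ and matrices $M_0,M_1$, put
$$h'=-M_0(h-z\phi/s)+\delta M_1z\phi/s,\qquad c'=(f-\phi/s)+\delta\kappa\phi/s .$$
Then
$$\langle h',c'\rangle=(M_0+\delta\kappa M_1)z/s,\qquad \operatorname{Var}c'=\operatorname{Var}f+(\delta\kappa^2-1)/s .$$

*Proof.* The two residuals $h-z\phi/s$ and $f-\phi/s$ are uncorrelated with $\phi$. Their covariance is $-z/s$, and the second has variance $\operatorname{Var}f-1/s$. Expanding gives both formulas. ∎

Write $\delta_t=\delta_{t,l}$, where $l\equiv t \pmod d$. Given $M_0,M_1\in\mathbb R^{D\times D}$, a row vector $\ell$ and $z_1\in\mathbb R^D$, define

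$$z_{t+1}=\frac{M_0z_t+\delta_t(1+\ell z_t)M_1z_t}{s_t},\qquad s_{t+1}=11+\frac{\delta_t(1+\ell z_t)^2-1}{s_t},\qquad s_1=9. \tag{1}$$

Always $s_t\ge9$, and $s_{t+1}\in[10,11]$ whenever $\ell z_t=0$. Put $Z_t=|z_t|^2/s_t$.

**Proposition 1.** Let $M_0$ be Schur. There is a normalized system of dimension $d(2D+9)$ such that $\operatorname{tr}P_t\ge Z_t$, and such that its EEC is bounded whenever $\sup_t\mathbb EZ_t<\infty$. If the data of (1) are rational, the system is rational and computable from them.

*Proof.* See Appendix A. ∎

## IV. Boundedness Analysis of the Expected Error Covariance

We first use (1) to simulate a random matrix product. Let $\mu_\lambda$ be the law of $(\delta_{t,1},\dots,\delta_{t,d})$ on $\{0,1\}^d$. Fix $k\ge1$. A *letter* is an element of $(\{0,1\}^d)^k$. Let $b_0,b_1,\dots$ be independent letters with law $\mu_\lambda^{\otimes k}$.

**Proposition 2.** Let $\xi_{n+1}=T_{b_n}\xi_n$, where $\xi_0$ and the matrices $T_b$ are given. Let $\nu_n=|H\xi_n|^2$ for a matrix $H$, and put $R_n=|\xi_n|^2/\nu_n$. Suppose that $\nu_0>0$ and that, for some $K\ge1$,
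$$K^{-1}\nu_n\le\nu_{n+1}\le K\nu_n$$
along every letter sequence. For each $r\in(0,1)$ there is a normalized system with the following properties.

(a) If $\sup_n\mathbb ER_n^2<\infty$, its EEC is bounded.

(b) If $\mathbb ER_n^2\to\infty$ and $\max_l\lambda_l\ge r$, then $\mathbb E\operatorname{tr}P_t\to\infty$.

Its dimension depends only on $N$, $k$ and the dimension of $\xi_0$. If the data, including $K$ and $r$, are rational, the system is rational and computable from them.

*Proof.* See Appendix B. ∎

Next, divide the letters into *stopping* and *continuing* letters. Let $\tau$ be the first $n$ for which $b_n$ is stopping. For each continuing letter $b$, take an invertible matrix $S_b$ that preserves the first coordinate. Starting from a vector $\eta_0$ with first coordinate $1$, put $\eta_{n+1}=S_{b_n}\eta_n$ for $n<\tau$. For a row vector $q$, define

$$Q(\lambda)=\mathbb E\big[\,|q\eta_\tau|^{-4};\ \tau<\infty\big],\qquad 0^{-4}=\infty. \tag{2}$$

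**Proposition 3.** Let $r\in(0,1)$. Let $J$ be a set of nonzero vertices of the cube such that $(v,\dots,v)$ is continuing for each $v\in J$. There is a normalized system with the following properties.

(a) If $\lambda\notin J$ and $Q(\lambda)<\infty$, its EEC is bounded.

(b) If $\lambda\in J$, or if $Q(\lambda)=\infty$ and $\max_l\lambda_l\ge r$, then $\mathbb E\operatorname{tr}P_t\to\infty$.

Its dimension depends only on $N$, $k$ and the dimension of $\eta_0$. For rational data it is rational and computable.

*Proof.* See Appendix C. ∎

It remains to control where (2) is finite. Take $k=2$ and number the elements of $\{0,1\}^d$ as $1,\dots,2^d$. The letter $(u,v)$ is stopping if $u>v$. It carries the digit $0$ if $u<v$, and the digit $u$ if $u=v$. Put $B=2^{d+1}+1$, and for a digit word $w$ put $\operatorname{val}w=\sum_iw_iB^{-i}$. Let $\mathbf w$ be the word read before stopping.

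An *open face* of the cube is obtained by fixing some coordinates, possibly none, at $0$ or $1$ and letting the others range over $(0,1)$.

**Lemma 3.** Let $U\subseteq[0,1]^d$ be an $F_\sigma$ set containing $0$, and let $\mathcal F$ be an open face of positive dimension. There is $\theta\in(0,1/2]$ such that
$$Q_\theta(\lambda)=\mathbb E\big[\,|B^\tau(\theta-\operatorname{val}\mathbf w)|^{-4};\ \tau<\infty\big]$$
is finite on $U$ and infinite on $\mathcal F\setminus U$. The number of leading zeros in the base-$B$ expansion of $\theta$ can be prescribed.

*Proof.* See Appendix D. ∎

**Theorem 1.** Fix $N\ge2$.

(a) If $(A,C)$ is not detectable, then $\mathcal S$ is empty. Otherwise $\mathcal S$ is an $F_\sigma$ set containing $[0,r]^d$ for some $r>0$.

(b) Conversely, let $U\subseteq[0,1]^d$ be any $F_\sigma$ set containing $[0,r]^d$ for some $r>0$. There is a normalized system, of dimension depending only on $N$, such that $\mathcal S=U$ and $\mathbb E\operatorname{tr}P_t\to\infty$ for every $\lambda\notin U$.

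*Proof.* See Appendix E. ∎

**Corollary 1.** Let $N=2$ and $r\in(0,1)$. There is a normalized system whose EEC, for $\lambda\notin[0,r]^2$, is bounded if and only if $\lambda_1$ and $\lambda_2$ are both rational. For each $\lambda^*\ne0$ there is also a normalized system whose EEC is unbounded at $\lambda^*$ only.

*Proof.* Apply Theorem 1(b) to $[0,r]^2\cup(\mathbb Q\cap[0,1])^2$ and to $[0,1]^2\setminus\{\lambda^*\}$. ∎

The plants of Theorem 1(b) have real entries, which in general are irrational. Rational plants already exclude any computable necessary and sufficient test.

**Theorem 2.** Fix $N\ge2$ and a point $\lambda\in[0,1]^d$ that is not a vertex. No algorithm decides, given a normalized system with rational $(A,C)$, whether $\lambda\in\mathcal S$.

*Proof.* See Appendix F. ∎

Theorems 1(b) and 2 use exactly specified plants and $\Sigma_0=I$. The next result concerns finite values of the EEC. It survives small perturbations of all plant data and holds for every initial covariance.

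**Theorem 3.** Fix $N\ge2$. For a function $\psi:[0,1]^d\to[0,\infty)$, the following are equivalent.

(a) $\psi$ is continuous and $\psi(0)=\min\psi$.

(b) For each $\varepsilon>0$ there are dimensions, a scale $\Lambda>0$ and a nonempty open set of data $(A,C^1,\dots,C^N,W,V)$ with this property: for every plant in the set and every $\Sigma_0\succ0$,
$$\sup_{\lambda\in[0,1]^d}\big|\Lambda^{-1}\mathbb E\operatorname{tr}P_t-\psi(\lambda)\big|\le\varepsilon\quad\text{for all sufficiently large }t .$$

The plants in (b) can be taken with $A$ Schur.

*Proof.* See Appendix G. ∎

In particular, making a delayed link more reliable can increase the long-run error by an arbitrarily large factor, on an open set of plants.

**Remark 1.** Assumption 1 of [1] requires, for $N=2$, that $(A,C)$ be detectable while no block diagonal $K$ makes $A-KC$ Schur. It does not remove these phenomena. Take a plant with $A$ Schur and one output in subsystem 2. Add two decoupled copies of
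$$\alpha_{t+1}=\alpha_t+\omega_t',\qquad \beta_{t+1}=\alpha_t+\omega_t'',$$
with independent unit noises. Place $\alpha$ in subsystem 2 and $\beta$ in subsystem 1, and measure $\beta$ with unit noise.

The enlarged plant is detectable. Since subsystem 2 has one output, for every block diagonal $K$ some nonzero combination of the two $\alpha$-rows of $KC$ vanishes. Hence $A-KC$ keeps the eigenvalue $1$, and the assumption holds.

The corrected variance of $\alpha$ is at most $3$ when link 2 is on time, and it increases by one otherwise. Thus the enlargement removes exactly the edge $\lambda_2=1$ from $\mathcal S$.

## V. Application to a Six-State System

The loss of a threshold can be seen without the general construction. Let subsystem 1 have state $(c,p)$ and subsystem 2 have state $(f,n,q,r)$. Let $A$ act by

$$c\leftarrow f+n,\qquad f\leftarrow n,\qquad n\leftarrow0,\qquad p,q\leftarrow f-60r,\qquad r\leftarrow q-p. \tag{3}$$

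Take $C^1=[1\ \ 0]$, $C^2=0_{1\times4}$, $W=I$ and $V=I$. Since $A^3=0$, the zero gain gives a constant error covariance from time $3$ on.

**Proposition 4.** For system (3), every $\Sigma_0\succ0$ and every $\lambda_1$, the EEC of the one-step optimal estimator is bounded if and only if $\lambda_2\notin[1/5,4/5]$.

*Proof.* See Appendix H. ∎

The estimator is therefore stable when the link is on time in $10\%$ of the steps, and unstable when it is on time in $50\%$ of them.

After the enlargement of Remark 1, the stable values of $\lambda_2$ form $[0,1/5)\cup(4/5,1)$. The EEC is then bounded at $\lambda_2=0$ and unbounded at $\lambda_2=1$, yet no critical probability exists. This contradicts [1, Lemma 3].

## VI. Conclusion

We classified the stability regions of the one-step optimal estimator under independent random delays, and the error curves that it can approximate on open sets of plants. In contrast with the single Kalman filter, neither need be monotone in the delay probabilities, and boundedness is undecidable at every non-vertex point. A threshold theory therefore requires a restricted class of plants or a different gain rule.

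Theorem 1 treats the initial covariance as part of the system. The corresponding exact classification for boundedness under all initial covariances is left open.

## Appendix

In the proofs, the name of a state coordinate also denotes its prediction error. A superscript $+$ denotes the corrected error. The next prediction error is $A$ applied to the corrected errors, plus process noise.

### A. The proof of Proposition 1

*Construction.* We build one *stage* for each link $l$.

- The sender of link $l$ holds $c,g^S\in\mathbb R$ and $h^S\in\mathbb R^D$, and it measures $c$.
- The receiver holds $f,g^R\in\mathbb R$ and $h^R\in\mathbb R^D$.
- Five auxiliary scalars $n,u_1,\dots,u_4$ are placed in either subsystem.

Each subsystem sends on $N-1$ links, so it has $N-1$ outputs. The matrix $A$ updates stage $l$ by

$$\begin{aligned}
&h^S,h^R\leftarrow h:=-M_0h^S+M_1(h^R-h^S)+(u_1+u_2-u_4)z^{(l)},\\
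&g^S,g^R\leftarrow\ell h,\qquad f\leftarrow n,\\
&c\leftarrow n+f+g^R-g^S+(u_1+u_2+u_4),\\
&u_4\leftarrow u_3,\qquad n,u_1,u_2,u_3\leftarrow0 .
\end{aligned}$$

On the right, the auxiliary scalars belong to stage $l$, and all other coordinates belong to stage $l-1$ modulo $d$. We set $z^{(1)}=z_1$ and $z^{(l)}=0$ for $l\ne1$. Every coordinate receives its own unit noise.

Without noise, after finitely many steps the auxiliary scalars, $f$ and $c$ vanish, and $h^S=h^R$. From then on $h$ is multiplied by $-M_0$ at each step. Hence $A$ is Schur.

*Threads.* The auxiliary scalars are uncorrelated with the current innovations, so they are never corrected. Assign the other coordinates of stage $l$ at time $t$ to *thread* $l-t$ modulo $d$. Each initial error and each noise sample feeds only one thread. By induction and Lemma 1(iii), different threads are uncorrelated, and each is corrected by its own scalar innovation only.

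The variance of $u_4$ is $1$ at time $0$ and $2$ afterwards. Therefore $\langle u_1+u_2-u_4,\ u_1+u_2+u_4\rangle$ equals $1$ at time $0$ and $0$ afterwards.

*The recursion.* Follow the thread that occupies stage 1 at time 1. At time $t$ it uses link $l\equiv t$. Let $\phi$ be its innovation, and let $h$ be the common part of $h^S$ and $h^R$, without their newly added noises. Put $s=\operatorname{Var}\phi$ and $z=\langle h,\phi\rangle$.

At time 1 we have $z=z_1$ and $s=9$. At every time $t\ge1$, the fresh variable $n$ gives
$$\operatorname{Var}f=2,\qquad\langle f,\phi\rangle=1,\qquad\langle h,f\rangle=0 .$$

The sender always uses $\phi$, and the receiver uses it exactly when $\delta_t=0$. Apart from the newly added noises in $h^S,h^R,g^S,g^R$,

$$h^{S+}=h-z\phi/s,\qquad h^{R+}-h^{S+}=\delta_tz\phi/s,$$
$$f^++g^{R+}-g^{S+}=(f-\phi/s)+\delta_t(1+\ell z)\phi/s .$$

Apply Lemma 2 with $\kappa=1+\ell z$. The omitted terms add nothing to the next value of $z$. They add $9$ to the next innovation variance:

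- $1$ from $n$;
- $2$ from the noises in $g^R-g^S$;
- $4$ from $u_1+u_2+u_4$;
- $2$ from the process and measurement noises of $c$.

Thus $(z,s)$ obeys (1). The other threads obey the same recursion with $z=0$.

*Bounds.* The Cauchy–Schwarz inequality gives $\operatorname{tr}P_t\ge|z_t|^2/s_t=Z_t$. Conversely, along any thread,
$$h_{t+1}=-M_0h_t+(M_0+\delta_tM_1)z_t\phi_t/s_t+(\text{terms of bounded variance}).$$
The middle term has total variance at most a constant times $Z_t$. Since $M_0$ is Schur, Minkowski's inequality shows that $h_t$ is bounded in mean square when $\mathbb EZ_t$ is bounded. Also $s_{t+1}\le12+2|\ell|^2Z_t$. These bounds control every coordinate. ∎

### B. The proof of Proposition 2

We choose the data of (1). Divide time into frames of length $p=d(d+1)+kd$, and write $t=1+np+j$ with $0\le j<p$. Step $j$ uses link $1+j$ modulo $d$.

The vector $z$ lies in a direct sum $E_0\oplus\dots\oplus E_{p-1}$. Both $M_0$ and $M_1$ map $E_j$ into $E_{j+1}$, cyclically. For $j\le d(d+1)$, the space $E_j$ is a copy of the space containing $\xi_0\otimes\xi_0$. There are three kinds of step.

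- *Amplifying steps* are $j=i(d+1)$ with $0\le i<d$, one for each link. Here $M_0=\epsilon I$, $M_1=GI$ and $\ell(\xi\otimes\xi)=|H\xi|^2$.
- *Idle steps* are the $d\ge2$ steps after each amplifying step. Here $M_0=I$, $M_1=0$ and $\ell=0$.
- *Reading steps* are the last $kd$ steps. Here $\ell=0$ and $(M_0+\delta M_1)\zeta=\zeta\otimes\mathbf e_\delta$. The last one is followed by the linear map $\zeta\otimes\mathbf e_b\mapsto(T_b\otimes T_b)\zeta\in E_0$.

The outcomes at the reading steps of frame $n$ form the letter $b_n$. The nonzero eigenvalues of $M_0^p$ are those of $\epsilon^dT_0\otimes T_0$, where $0$ is the all-zero letter. Fix $\epsilon\in(0,1/K]$ so small that $M_0$ is Schur. The constant $G\ge242$ is chosen below.

Start with $z_1=\xi_0\otimes\xi_0/\nu_0\in E_0$. Before the reading steps of frame $n$, the state has the form $z=a\,\xi_n\otimes\xi_n/\nu_n$ with $a>0$. Let $a_n$ be the value of $a$ at the start of that frame. Then $a_0=1$ and

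$$Z_{1+np}=a_n^2R_n^2/s_{1+np},\qquad s_{1+np}\in[9,11]. \tag{4}$$

*Evolution of $a$.* At an amplifying step, $\ell z=a$ and $s_t\in[9,11]$. This step and the next idle step together multiply $a$ by
$$\frac{\epsilon+\delta_tG(1+a)}{11s_t-1+\delta_t(1+a)^2}.$$
The resulting value $a'$ therefore satisfies

$$\frac{\epsilon a}{120}\le a'\le\epsilon a\quad(\delta_t=0),\qquad\quad \frac{Ga}{121(1+a)}\le a'\le2G\quad(\delta_t=1). \tag{5}$$

Every other step contributes a scalar factor in $[1/11,1]$. Passing from $\xi_n$ to $\xi_{n+1}$ contributes the factor $\nu_{n+1}/\nu_n\in[1/K,K]$.

*Proof of (a).* By (5), a value $a\le2GK$ is sent to a value at most $2G$. Hence $a_n\le2GK$ for all $n$. By (4), $\mathbb EZ_t$ is bounded at the starts of frames.

Since $s_ts_{t+1}\ge98+\delta_t(1+\ell z_t)^2$, recursion (1) gives $Z_{t+1}\le\text{const}\cdot Z_t$. Thus $\mathbb EZ_t$ is bounded at all times, and Proposition 1 applies.

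*Proof of (b).* Put $\bar a_n=\min\{a_n,1\}$ and $G'=G/242\ge1$. By (5), there is $\chi\in(0,1)$, independent of $G$, with two properties:

- $\bar a_{n+1}\ge\chi\bar a_n$ always;
- $\bar a_{n+1}\ge\chi\min\{1,G'\bar a_n\}$ if some amplifying step of frame $n$ has $\delta_t=1$.

The latter event has probability at least $\max_l\lambda_l\ge r$. It is independent of $\bar a_n$ and the letter sequence $\mathbf b$, taken jointly. For $\alpha>0$, the quantities $m_n=\mathbb E[\bar a_n^{-\alpha}\mid\mathbf b]$ therefore satisfy
$$m_{n+1}\le\chi^{-\alpha}\big(1+(1-r+G'^{-\alpha})m_n\big).$$

Choose $\alpha$ so that $\chi^{-\alpha}(1-r)<1$. Then choose $G$ so that $\chi^{-\alpha}(1-r+G'^{-\alpha})<1$. Now $m_n\le\bar m$ for a constant $\bar m$, and Jensen's inequality gives $\mathbb E[\bar a_n^2\mid\mathbf b]\ge\bar m^{-2/\alpha}$.

Since $R_n$ is a function of $\mathbf b$, equation (4) and Proposition 1 yield
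$$\mathbb E\operatorname{tr}P_{1+np}\ge\bar m^{-2/\alpha}\,\mathbb ER_n^2/11\to\infty .$$
Lemma 1(i), applied up to the start of the next frame, extends the divergence to all times.

For rational data, rational $\epsilon$, $\alpha$ and $G$ with the required properties are found by a finite search. ∎

### C. The proof of Proposition 3

Let $\xi=(\eta,\bar\eta,o,o',(\beta_v)_v)$, where $o$ and $o'$ are scalars and $v$ runs over the vertices. Initially $\eta=\eta_0$, and all other components vanish.

A continuing letter $b$ acts by
$$\eta\leftarrow S_b\eta,\qquad\bar\eta\leftarrow\bar\eta,\qquad o\leftarrow2o,\qquad o'\leftarrow2o' .$$
It also sets $\beta_v\leftarrow S_b(\beta_v+\eta)$ if $v\in J$ and $b=(v,\dots,v)$, and $\beta_v\leftarrow0$ otherwise.

A stopping letter acts by
$$\eta\leftarrow0,\qquad\bar\eta\leftarrow\bar\eta+\eta,\qquad o\leftarrow2o+(\eta)_1,\qquad o'\leftarrow2o'+q\eta,\qquad\beta_v\leftarrow0 .$$

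All these maps are linear. Let $H\xi=(\eta,\bar\eta,o')$. Before stopping, $\nu_{n+1}/\nu_n$ is bounded above and below because the $S_b$ are invertible. At the first stop it lies in $[1,1+|q|^2]$, and afterwards in $[1,4]$. Thus Proposition 2 applies, with $K$ computable for rational data.

Let $L_{v,n}$ be the length of the run of letters $(v,\dots,v)$ ending with $b_{n-1}$. For $n\le\tau$ and $v\in J$ we have $\beta_v=L_{v,n}\eta_n$. For $n>\tau$ we have $\bar\eta=\eta_\tau$, $o=2^{n-\tau-1}$ and $o'=o\,q\eta_\tau$. Hence $R_n=1+X_n+Y_n$, where
$$X_n=\frac{\mathbf 1\{n>\tau\}}{4^{-(n-\tau-1)}|\eta_\tau|^2+|q\eta_\tau|^2},\qquad Y_n=\mathbf 1\{n\le\tau\}\sum_{v\in J}L_{v,n}^2 .$$

By monotone convergence, $\mathbb EX_n^2\uparrow Q(\lambda)$. If $\lambda\notin J$, the run lengths have geometric tails, so $\mathbb EY_n^2$ is bounded. If $\lambda\in J$, then $Y_n=n^2$ and $\max_l\lambda_l=1$. Proposition 2 gives both assertions. ∎

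### D. The proof of Lemma 3

A nonzero digit $u$ has probability $\pi_u=\mu_\lambda(u)^2$. The digit $0$ and the stop each have probability $\pi_0=(1-\sum_u\mu_\lambda(u)^2)/2$. Put $p_\lambda(w)=\prod_i\pi_{w_i}$, so that $\Pr(\tau<\infty,\ \mathbf w=w)=\pi_0p_\lambda(w)$.

At a vertex, $\tau=\infty$ and $Q_\theta=0$. Elsewhere $\pi_0>0$. The set of digits of positive probability is the same at all points of $\mathcal F$. Call these digits *admissible*.

**Step 1: reduction to a series.** We take $\theta$ with expansion
$$0^{n_0}\,v_1\,0^{n_1}\,v_2\,0^{n_2}\cdots,$$
where $n_0$ is prescribed and each $v_j$ is a nonempty word of nonzero admissible digits. If only finitely many blocks are needed, we finish by repeating a nonzero admissible digit forever. Let $w^{(j)}$ be the prefix ending with $v_j$.

Put $\Delta(w)=B^{|w|}(\theta-\operatorname{val}w)$. Every tail of the expansion has value in $(0,1/2]$. If $w$ is not a prefix, then $\Delta(w)$ is such a tail plus a nonzero integer, so $|\Delta(w)|\ge1/2$. If $w$ is a prefix followed by exactly $i$ zeros, then $B^{-i-1}\le\Delta(w)\le B^{-i}$.

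Words with $|\Delta(w)|\ge1/B$ contribute at most $B^4$ to $Q_\theta$. Apart from finitely many initial prefixes, the remaining words are $w^{(j)}0^i$ with $0\le i<n_j$. For each $j$, their contributions are dominated by a geometric series. The term with $i=0$ gives a matching lower bound. Thus, off the vertices,

$$Q_\theta(\lambda)<\infty\iff\sum_jp_\lambda(w^{(j)})B^{4n_j}<\infty. \tag{6}$$

**Step 2: a localized term.** Let $c\in\mathcal F$, and let $\Omega$ be a nonempty closed subset of the cube with $c\notin\Omega$. We find a word $v$ of nonzero admissible digits and an integer $n\ge1$ such that

$$p_c(v)B^{4n}>2,\qquad p_\lambda(v)B^{4n}<1/2\quad\text{for all }\lambda\in\Omega. \tag{7}$$

For a positive probability vector $\sigma$ on the support of $\mu_c$, put $\Phi(\lambda,\sigma)=\prod_u\mu_\lambda(u)^{\sigma_u}$. This function is continuous. Gibbs' inequality gives $\Phi(\lambda,\mu_c)<\Phi(c,\mu_c)$ for $\lambda\ne c$. By compactness, some rational $\sigma$ near $\mu_c$ satisfies $\max_{\lambda\in\Omega}\Phi(\lambda,\sigma)<\Phi(c,\sigma)$.

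A word $v$ with digit frequencies $\sigma$ has $p_\lambda(v)=\Phi(\lambda,\sigma)^{2|v|}$. Take it so long that $p_c(v)>4B^4\max_{\lambda\in\Omega}p_\lambda(v)$. The least $n$ with $p_c(v)B^{4n}>2$ then satisfies (7).

**Step 3: covering.** Write $U=\bigcup_{k\ge1}U_k$ with increasing compact sets containing $0$. On the whole cube define
$$g_k(\lambda)=\min\{1,\operatorname{dist}(\lambda,\ U_k\cup(\overline{\mathcal F}\setminus\mathcal F))\}.$$
For $i\ge0$, put
$$\Gamma_{k,i}=\{\lambda\in\overline{\mathcal F}:2^{-i-1}\le g_k\le2^{-i}\},\qquad \Omega_{k,i}=\{\lambda:g_k\le2^{-i-2}\text{ or }g_k\ge2^{-i+1}\}.$$
The set $\Gamma_{k,i}$ is a compact subset of $\mathcal F$, disjoint from the closed set $\Omega_{k,i}\supseteq U_k$.

By Step 2 and compactness, each $\Gamma_{k,i}$ is a finite union of compact pieces with the following property. Each piece has a pair $(v,n)$ for which $p_\lambda(v)B^{4n}$ is at least $2$ on the piece and below $1/2$ on $\Omega_{k,i}$. Enumerate the pieces for all $k$ and $i$, with their associated data, as $(\Gamma_j,\Omega_j,v_j',n_j')$.

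Construct the expansion inductively. The prefix preceding $v_j$ consists of admissible digits. Its probability is therefore at least some $\epsilon_j>0$ on $\Gamma_j$, and at most $1$ everywhere. Choose $m\ge j$ with $2^m\epsilon_j\ge1$, and set $v_j=(v_j')^m$ and $n_j=mn_j'$. The $j$th term of (6) is then at least $1$ on $\Gamma_j$ and at most $2^{-j}$ on $\Omega_j$.

If $\lambda\in\mathcal F\setminus U$, then for every $k$ it lies in some $\Gamma_{k,i}$. Infinitely many terms are at least $1$, so the series diverges.

If $\lambda\in U_{k_0}$, then it lies in every $\Omega_{k,i}$ with $k\ge k_0$. For each $k<k_0$, it lies in all but at most three of the sets $\Omega_{k,i}$. Hence all but finitely many terms are at most $2^{-j}$, and the series converges. ∎

### E. The proof of Theorem 1

**Part (a).** Each $\mathbb E\operatorname{tr}P_t$ is a polynomial in $\lambda$. Hence
$$\mathcal S=\bigcup_{m\ge1}\ \bigcap_t\{\lambda:\mathbb E\operatorname{tr}P_t\le m\}$$
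is an $F_\sigma$ set.

If $(A,C)$ is not detectable, the centralized Kalman covariance is unbounded because $W\succ0$. Then $\mathcal S$ is empty by Lemma 1(ii).

Otherwise, choose $K$ and $m$ with $\|(A-KC)^m\|^2\le1/2$. A step without delays is a Kalman step, so it satisfies
$$P_{t+1}\preceq(A-KC)P_t(A-KC)^{\mathsf T}+KVK^{\mathsf T}+W .$$
The probability of some delay in $m$ given steps is at most $m\sum_l\lambda_l$. Using Lemma 1(i) on that event gives
$$\mathbb E\operatorname{tr}P_{t+m}\le\Big(\tfrac12+m\|A\|^{2m}\sum_l\lambda_l\Big)\mathbb E\operatorname{tr}P_t+\text{const}.$$
The EEC is therefore bounded for all sufficiently small $\lambda$.

**Part (b).** We may assume $r<1$. There are $m=3^d-2^d$ open faces of positive dimension. For each such face $\mathcal F$, take $\theta_{\mathcal F}$ from Lemma 3. Use different numbers of leading zeros, so that these numbers are distinct. Define
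$$\Pi(w)=B^{|w|}\prod_{\mathcal F}(\theta_{\mathcal F}-\operatorname{val}w).$$

Every factor of the product has modulus at most $1/2$. At most one factor is smaller in modulus than half the least gap between the $\theta_{\mathcal F}$. Hence

$$|\Pi(w)|^{-4}\asymp\sum_{\mathcal F}\big|B^{|w|}(\theta_{\mathcal F}-\operatorname{val}w)\big|^{-4}. \tag{8}$$

Put $X=B^{-|w|}$ and $Y=\operatorname{val}w$. Let $\eta(w)$ consist of a first coordinate $1$ and the numbers $B^{|w|}X^iY^j$ with $i+j\le m$. Appending a digit $u$ makes the invertible substitution
$$(X,Y)\mapsto(X/B,\ Y+uX/B)$$
and multiplies $B^{|w|}$ by $B$. It therefore acts on $\eta$ by an invertible matrix that preserves the first coordinate. Also $\Pi(w)=q\eta(w)$ for a fixed row $q$.

By (8), the function (2) satisfies $Q\asymp\sum_{\mathcal F}Q_{\theta_{\mathcal F}}$. It is finite on $U$ and infinite at every non-vertex point outside $U$.

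Let $J$ be the set of vertices outside $U$. Every point outside $U$ has $\max_l\lambda_l>r$. Proposition 3 now gives the required system. The dimension of $\eta$ depends only on $d$, so the dimension of the system depends only on $N$. ∎

### F. The proof of Theorem 2

The modified Post correspondence problem is undecidable [17]. An instance consists of pairs $(g_i,h_i)$, $0\le i<m$, of words over $\{1,2\}$. It asks whether
$$g_0g_{i_1}\cdots g_{i_n}=h_0h_{i_1}\cdots h_{i_n}$$
for some $n\ge0$ and some indices $i_1,\dots,i_n$.

Choose $k$ with $2^k>m$. Since $\lambda$ is not a vertex, at least $2^k$ letters have positive probability. Declare one of them stopping. Assign an index to every other letter, so that each index is assigned to some letter of positive probability.

Let $\eta=(1,X,Y)$, where $X$ and $Y$ are the two concatenations read as decimal integers, starting from $(g_0,h_0)$. Index $i$ acts by
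$$X\leftarrow10^{|g_i|}X+g_i,\qquad Y\leftarrow10^{|h_i|}Y+h_i .$$
This is an invertible integer linear map of $\eta$. Put $q\eta=X-Y$.

If the instance has a solution, then $q\eta_\tau=0$ with positive probability, so $Q(\lambda)=\infty$. Otherwise $|q\eta_\tau|\ge1$ whenever $\tau<\infty$, so $Q(\lambda)\le1$.

Apply Proposition 3 with $J=\emptyset$ and a fixed rational $r\in(0,\max_l\lambda_l)$. It computes a rational normalized system whose EEC at $\lambda$ is bounded exactly when the instance has no solution. ∎

### G. The proof of Theorem 3

If (b) holds, then $\psi$ is a uniform limit of polynomials, so it is continuous. Lemma 1(ii) gives $\psi(0)\le\psi(\lambda)+2\varepsilon$ for every $\varepsilon>0$. This proves (a). Now assume (a).

**Step 1: approximation.** Put $|\lambda|_1=\sum_l\lambda_l$. For small $\epsilon_0>0$, the continuous nonnegative function
$$g(\lambda)=\frac{\psi(\lambda)-\psi(0)}{|\lambda|_1+\epsilon_0}$$
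makes $\psi(0)+|\lambda|_1g(\lambda)$ uniformly close to $\psi$. Let $\hat\lambda$ be the average of $k$ independent vectors with law $\mu_\lambda$. By Bernstein's approximation theorem, we can choose $\epsilon_0$ and $k$ so that

$$\big|\psi(0)+|\lambda|_1\,\mathbb Eg(\hat\lambda)-\psi(\lambda)\big|\le\varepsilon/2\quad\text{for all }\lambda. \tag{9}$$

**Step 2: a nominal plant with singular $W$.** Use a chain of $m=(k+1)d$ stages, where stage $j$ uses link $j$ modulo $d$. Its sender holds $c\in\mathbb R$ and $h^S\in\mathbb R^{2^{j-1}}$, and it measures $c$. Its receiver holds $f\in\mathbb R$ and $h^R\in\mathbb R^{2^{j-1}}$. Take $V=I$.

Each stage has one unit process noise, which enters both $c$ and $f$. Stage 1 has a second unit noise, which enters $c$, $h^S$ and $h^R$. The coordinates of stage 1, and all coordinates $f$, have zero rows in $A$. Stage $j+1$ is updated from stage $j$ by
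$$c\leftarrow f,\qquad h^S,h^R\leftarrow-M_0h^S+M_1(h^R-h^S),$$
where $(M_0+\delta M_1)\zeta=\zeta\otimes\mathbf e_\delta$.

For each of the last $d$ stages, add an unmeasured, noise-free coordinate
$$o_j\leftarrow\sqrt\Lambda\,a_j(h^R-h^S),$$
with a row $a_j$ chosen below. Finally, add an isolated unmeasured coordinate with zero dynamics and noise variance $\Lambda\psi(0)$.

A thread enters stage 1 at each time and advances by one stage per step. Threads that start at times $t\ge1$ use disjoint noise samples. By Lemma 1(iii), they are uncorrelated with each other and with all older threads. Hence, for $t\ge m+1$, the matrix $P_t$ does not depend on the initial covariance.

Along such a thread, Lemma 2 with $\kappa=1$ and $\operatorname{Var}f=1$ gives
$$s_1=3,\qquad s_{j+1}=3+\frac{\delta_j-1}{s_j},\qquad z_j=\frac{\mathbf e_w}{s_1\cdots s_{j-1}} .$$
Here $\delta_j$ is the outcome met at stage $j$, and $w=\delta_1\cdots\delta_{j-1}$. The numbers $s_1,\dots,s_j$ are functions of $w$.

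For $j>kd$, let the entry of $a_j$ at $w$ be
$$s_1\cdots s_{j-1}\sqrt{s_j\,g(\hat\lambda)},$$
where $\hat\lambda$ is formed from the first $kd$ bits of $w$. Since $h^{R+}-h^{S+}=\delta_jz_j\phi/s_j$, we obtain
$$\operatorname{Var}o_j=\Lambda\,\delta_j\,g(\hat\lambda).$$

The last $d$ stages use each link once, and their outcomes are independent of $\hat\lambda$. The variances of the stage coordinates do not depend on $\Lambda$. Therefore, uniformly in $\lambda$ and $t\ge m+1$,
$$\Lambda^{-1}\mathbb E\operatorname{tr}P_t=\psi(0)+|\lambda|_1\mathbb Eg(\hat\lambda)+O(1/\Lambda).$$
Fix $\Lambda$ so that the last term is at most $\varepsilon/4$.

**Step 3: perturbation.** The nominal $A$ is strictly triangular in a suitable ordering of the coordinates. Let $\operatorname{abs}(A)$ denote the entrywise absolute value. There is a positive vector $u$ with $\operatorname{abs}(A)u\le u/2$ for all $A$ near the nominal matrix. All these matrices are Schur.

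Let $\sigma_t$ be the vector of standard deviations of the corrected errors. Lemma 1(i) gives, entrywise,
$$\sigma_{t+1}\le\operatorname{abs}(A)\sigma_t+\sqrt{\operatorname{diag}W}.$$
After a time depending only on $\Sigma_0$, the matrix $P_{t|t}$ thus lies in one fixed compact set. This holds for all nearby plants and all link outcomes.

For each of the finitely many intervening link sequences, $P_{t+m+1}$ is a continuous function of the plant and of $P_{t|t}$, by Lemma 1(iv). At the nominal plant it does not depend on $P_{t|t}$. By uniform continuity, its trace is within $\Lambda\varepsilon/4$ of the nominal value for all sufficiently close plants.

Those with $W\succ0$ contain a nonempty open set. Together with (9), this proves (b). ∎

### H. The proof of Proposition 4

The output of subsystem 2 is pure noise, so $\lambda_1$ is irrelevant. Write $\delta_t=\delta_{t,2}$, and let $\phi$ be the innovation of subsystem 1.

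For $t\ge2$ and any $\Sigma_0$, we have $\operatorname{Var}f=2$ and $\langle f,\phi\rangle=1$, and $f$ is uncorrelated with $p$, $q$ and $r$. Put
$$s_t=\operatorname{Var}\phi,\qquad a_t=\langle p,\phi\rangle=\langle q,\phi\rangle,\qquad b_t=\langle r,\phi\rangle .$$

Lemma 1 gives
$$f^+=f-(1-\delta_t)\phi/s_t,\qquad r^+=r-(1-\delta_t)b_t\phi/s_t,\qquad q^+-p^+=(q-p)+\delta_ta_t\phi/s_t .$$
Here $q-p$ is a difference of two fresh noises. Substitution in (3) yields

$$s_{t+1}=5-\frac{1-\delta_t}{s_t},\qquad b_{t+1}=\frac{\delta_ta_t}{s_t},\qquad a_{t+1}=2-\frac{1-\delta_t}{s_t}+\frac{60(1-\delta_t)b_t}{s_t}.$$

Thus $s_t\in[4,5]$ for $t\ge3$, and
$$a_{t+2}=\vartheta_t+\frac{60\,\delta_t(1-\delta_{t+1})}{s_ts_{t+1}}\,a_t,\qquad\vartheta_t\in[1,2].$$

If $(\delta_t,\delta_{t+1})\ne(1,0)$, then $a_{t+2}\in[1,2]$. If $(\delta_t,\delta_{t+1})=(1,0)$, then $s_{t+1}=5$ and $s_{t+2}=24/5$. Along consecutive pairs $(1,0)$, every multiplier after the first is therefore exactly $60/24=5/2$.

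Suppose exactly $j$ such pairs immediately precede time $t$. Then $a_t\asymp(5/2)^j$. If the run reaches back to the initial times, the corresponding upper bound on $|a_t|$ still holds. The pairs are independent, and each equals $(1,0)$ with probability $\lambda_2(1-\lambda_2)$. Hence $\mathbb Ea_t^2$ is bounded if and only if
$$\sum_{j\ge0}\Big(\tfrac{25}{4}\lambda_2(1-\lambda_2)\Big)^j<\infty,$$
that is, if and only if $\lambda_2\notin[1/5,4/5]$.

Finally, $\operatorname{Var}p_t\ge a_t^2/s_t$ and $\operatorname{Var}r_{t+1}=3+\delta_ta_t^2/s_t$. With Lemma 1(i), these give, for $t\ge4$,
$$a_t^2/5\le\operatorname{tr}P_t\le\text{const}\cdot(1+a_{t-1}^2+a_{t-2}^2).$$
The EEC is therefore bounded exactly when $\mathbb Ea_t^2$ is bounded. ∎
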